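# Minimax Rates for Full-Sample Model Selection and Conditional Risk Estimation under Outcome Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation evaluates predictors trained on part of a learning set, while the predictor put to use is trained on all of it. This article determines how well full-sample predictors can be compared and assessed at a given sample size $n$, with no stability or complexity condition on the procedures that produce them. We assume squared error loss, outcomes in $[0,1]$, a known covariate distribution, and a conditional outcome distribution that is at least $\alpha$ times the uniform distribution, with $0<\alpha\le 1/2$.

For $K\ge2$ candidates, let $\lambda=\log(2K)/\sqrt{\alpha n}$. The minimax expected loss relative to the candidate with smallest *conditional* risk is of order $\min(1,\sqrt\lambda)$. When that candidate has excess risk at most $r_n\le1$, a loss of $o_P(r_n)$ can be guaranteed uniformly if and only if $r_n/\lambda\to\infty$. For procedures bounded in $L_2$ and $\alpha n$ large, the conditional risk can be estimated at rate $(\alpha n)^{-1/8}$, and in the worst case no faster. The upper bounds also cover noisy binary outcomes, for which we prove weaker lower bounds.

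**Keywords:** Aggregation, conditional risk, cross-validation, minimax rate, model selection, oracle inequality.

## 1 Introduction

An investigator who has fitted $K$ predictors to a learning set wants to know which is best and how good it is. Both questions concern the conditional risks $\tilde\theta_n(k)$ of the predictors actually obtained.

Dudoit and van der Laan (2003) answered these questions for a substitute: the conditional risks $\tilde\theta_{n(1-p)}(k)$ of predictors built from a proportion $1-p$ of the data. The later oracle inequalities of van der Vaart et al. (2006) use the same benchmark. Corollary 1 of Dudoit and van der Laan reaches the full-sample benchmark $\min_k\tilde\theta_n(k)$ only through their condition (13), which assumes that the two benchmarks are asymptotically equivalent.

That condition is a real restriction. Let $Y$ be a fair coin independent of $X$. Let the only candidate predict $1/2+n^{-1/10}(1+S)/4$, where $S\in\{0,1\}$ is the parity of $\sum_iY_i$. The rescaled excess risk has the same law for every $n$. Yet for any fixed split, its values on the training set and on the learning set are independent. Thus convergence in distribution, proposed there as a sufficient condition for a single split, does not imply (13).

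Positive results for full-sample predictors typically restrict the procedures. They cover linear or affine smoothers (Li, 1987; Dalalyan and Salmon, 2012), Lipschitz estimators under Gaussian noise (Bellec and Zhang, 2021), and stable algorithms (Devroye and Wagner, 1979; Kearns and Ron, 1999; Lecué and Mitchell, 2012). Bounds based on unlabeled data (Kääriäinen, 2005) apply more widely, but are tight only if refitting changes the predictor little.

On the negative side, Bates et al. (2024) show that cross-validation need not track the conditional risk even for least squares. Gastpar et al. (2023, 2024) exhibit algorithms whose conditional risk cannot be estimated by any method when outcomes are noise-free. Feldman et al. (2026) and Talwar (2026) study this estimability question further, the latter also with unlabeled data.

The present article gives matching upper and lower bounds for arbitrary procedures, under squared error loss, noisy bounded outcomes and a known covariate distribution. Table 1 lists the rates. For fixed $K$ and $\alpha$, the first and last are the usual rates for an independent validation set of size $n^{1/4}$. In this sense, a learning set that has been used in full for training is still worth $n^{1/4}$ validation observations, and in the worst case no more.

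**Table 1:** *Minimax orders in the model of the abstract. Losses are relative to the candidate with smallest conditional risk. In rows 2 and 3, its excess risk is at most $r\le 1$, $r$ exceeds a large multiple of $\lambda$, and the rates are in probability.*

| Quantity | Order | Candidates in the lower bound |
|---|---|---|
| Expected loss, any predictor allowed | $\min(1,\lambda^{1/2})$ | $[0,1]$-valued |
| Loss, any predictor allowed | $r^{1/2}\lambda^{1/2}$ | $[0,1]$-valued |
| Loss, one candidate to be selected | $r^{3/4}\lambda^{1/4}$ | bounded in $L_2$ |
| Root mean squared error for $\tilde\theta_n$ | $(\alpha n)^{-1/8}$ | bounded in $L_2$ |

Several ingredients are known. Hiding synthetic observations among real ones is the idea of sample amplification (Axelrod et al., 2020). Correcting a regression estimate along directions correlated with its residual underlies multicalibration (Hébert-Johnson et al., 2018). We also use the median of means (Nemirovsky and Yudin, 1983) and the progressive mixture rule. Gastpar et al. (2023) use linear functions over finite fields to leave a learner with a short list of indistinguishable hypotheses.

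The main difficulty lies in the lower bound. A list of this last kind survives for only a few sample sizes, whereas noise makes the number of informative observations fluctuate by $\sqrt{\alpha n}$. We construct a model in which a short list of well separated hypotheses is present, with constant probability, throughout that range.

Section 2 sets out the framework and the procedure. Sections 3 and 4 treat model selection and performance assessment. Section 5 discusses what remains open.

## 2 Full-sample risk estimation

### 2.1 Predictors and conditional risk

The learning set $\mathcal L$ consists of $n$ i.i.d. copies of $(X,Y)\sim P$, with $Y\in[0,1]$ and empirical distribution $P_n$. The distribution $P_X$ is known. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$. Under squared error loss, the optimal predictor is $f(x)=E(Y\mid X=x)$, and its risk is denoted $\theta_{opt}$.

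A *procedure* is any measurable map from empirical distributions of $n$ observations to $L_2(P_X)$. A *library* is a list of $K$ procedures, with fitted predictors $C_k=C_k(\cdot\mid P_n)$. Their conditional risks and the *oracle excess risk* are

$$\tilde\theta_n(k)=\theta_{opt}+\|C_k-f\|^2,\qquad \rho_n=\min_k\|C_k-f\|^2 .$$

Following Breiman (1996), the *predictive loss* of a predictor $C$ is

$$PL(C)=\|C-f\|^2-\rho_n .$$

The minimum defining $\rho_n$ is taken for the realized learning set, so the minimizing index is random.

Throughout, $A$ and $c$ are positive absolute constants whose values may change.

### 2.2 Outcome noise

Fix a known distribution $\nu$ on $[0,1]$. Let $\mathcal P(\alpha)$ be the set of distributions with marginal $P_X$ such that

$$Pr(Y\in\cdot\mid X=x)\ \ge\ \alpha\,\nu(\cdot)\quad\text{for all }x.$$

For $\nu$ uniform on $[0,1]$, this holds whenever the conditional density is at least $\alpha$. For binary outcomes and $\nu$ uniform on $\{0,1\}$, it says that $\alpha/2\le f\le1-\alpha/2$. Put

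$$T=\sqrt{\alpha n},\qquad \lambda=\frac{\log(2K)}{T},$$

with $\lambda=\infty$ if $\alpha=0$. A *synthetic* observation is an independent draw from $P_X\otimes\nu$.

### 2.3 Padded cross-validation

For functions $\mathbf C=(C_1,\dots,C_K)$, set $C_0=0$ and define

$$\mathcal G(\mathbf C)=\Big\{\frac{C_k-C_l}{\|C_k-C_l\|}:0\le l<k\le K,\ \|C_k-C_l\|>0\Big\},\qquad e(h,\mathbf C)=\max_{g\in\mathcal G(\mathbf C)}|\langle f-h,g\rangle| .$$

An empty maximum is zero. Note that $|\mathcal G(\mathbf C)|\le K^2$ and $e(h,\mathbf C)\le\|h-f\|$.

**The update.** Its inputs are a $[0,1]$-valued function $h$, functions $\mathbf C$, and a validation block of $m$ observations. Let $\ell$ be the smallest odd integer that is at least $4+2\log_2K$. If $m<2\ell$, return $h$. Otherwise:

1. Form $\ell$ disjoint groups of $\lfloor m/(2\ell)\rfloor$ observations. For $g\in\mathcal G(\mathbf C)$, let $\hat\beta_g$ be the median of the group means of $(Y-h(X))g(X)$. Choose $\hat g$ to maximize $|\hat\beta_g|$, and set $h^*=h+\hat\beta_{\hat g}\hat g$. If $\mathcal G(\mathbf C)$ is empty, set $h^*=h$.
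2. Truncate $h^*,C_1,\dots,C_K$ to $[0,1]$. Return their progressive mixture, computed on the unused observations of the block.

We use one published property of the progressive mixture rule (Juditsky et al., 2008; Audibert, 2009). Given $M$ fixed $[0,1]$-valued functions $\phi_j$ and $u$ i.i.d. observations with $Y\in[0,1]$, it returns a convex combination $h'$ satisfying

$$E\|h'-f\|^2\le\min_j\|\phi_j-f\|^2+\frac{2\log M}{u+1}.\tag{1}$$

**The predictor and the selector.** Fix an integer $1\le m\le n/2$, and let $B=\lfloor n/(2m)\rfloor$. Take disjoint blocks $V_1,\dots,V_B$ of $m$ observations from $\mathcal L$, and draw synthetic blocks $\tilde V_1,\dots,\tilde V_B$ of the same size. Let $\mathcal L_i$ be $\mathcal L$ with $V_1,\dots,V_i$ replaced by $\tilde V_1,\dots,\tilde V_i$. Every $\mathcal L_i$ has size $n$, and $\mathcal L_0=\mathcal L$.

For $0\le t\le B$, define $h_t$ as follows. Start from the constant $1/2$. For $i=t,t-1,\dots,1$, apply the update with the library fitted on $\mathcal L_i$ and with validation block $V_i$. Finally, draw $\tau$ uniformly from $\{0,\dots,B-1\}$ and set

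$$\hat C=h_\tau,\qquad \hat k=\operatorname{argmin}_k\|C_k(\cdot\mid P_n)-\hat C\| .$$

The selected predictor $C_{\hat k}$ is one of the candidates fitted on the entire, unaltered learning set.

## 3 Results for model selection

Theorem 1 bounds the predictive losses of $\hat C$ and $C_{\hat k}$. Theorem 2 shows that no method improves on these rates. We begin with two lemmas.

**Lemma 1** *Let $P\in\mathcal P(\alpha)$, $\alpha>0$ and $1\le m<N$. Consider the empirical distribution of $N$ draws from $P$, and that of $N-m$ draws from $P$ together with $m$ synthetic observations. The total variation distance between their laws is at most $m/(2\sqrt{\alpha(N-m)})$.*

**Proof.** The density $q$ of $P_X\otimes\nu$ with respect to $P$ has mean one and is bounded by $1/\alpha$. Its variance is therefore at most $1/\alpha$.

A random ordering of one synthetic and $M-1$ real observations has density $M^{-1}\sum_{i\le M}q(x_i,y_i)$ with respect to $P^M$. By Cauchy–Schwarz, its total variation distance from $P^M$ is at most $1/(2\sqrt{\alpha M})$.

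Now replace $m$ observations one at a time. At each step, the synthetic observations already present are common to both laws, and $M>N-m$. □

**Lemma 2** *For fixed $h$ and $\mathbf C$, and a validation block drawn from $P^m$, the output $h'$ of the update satisfies*

$$E\|h'-f\|^2\le\min\Big\{\|h-f\|^2-\tfrac12e(h,\mathbf C)^2,\ \min_{1\le k\le K}\|C_k-f\|^2\Big\}+A\frac{\log(2K)}m .$$

**Proof.** The minimum is nonnegative, $\|h'-f\|\le1$, and $\ell\le9\log(2K)$. So we may assume $m\ge2\ell$.

Let $u=\lfloor m/(2\ell)\rfloor$, $\beta_g=\langle f-h,g\rangle$ and $s=\max_g|\hat\beta_g-\beta_g|$. The variable $(Y-h(X))g(X)$ has mean $\beta_g$ and variance at most one. If a median is far from $\beta_g$, then so are at least half of the group means. Chebyshev's inequality and a union bound give, for $v\ge16$,

$$Pr(us^2>v)\le K^22^\ell v^{-\ell/2}\le(16/v)^{\ell/2}\le(16/v)^2 .$$

Hence $Es^2\le32/u\le128\ell/m$. Since $e(h,\mathbf C)\le|\beta_{\hat g}|+2s$,

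$$\|h^*-f\|^2=\|h-f\|^2-\beta_{\hat g}^2+(\hat\beta_{\hat g}-\beta_{\hat g})^2\le\|h-f\|^2-\tfrac12e(h,\mathbf C)^2+5s^2 .$$

Truncation does not increase the distance to $f$, and at least $m/2$ observations remain. Apply (1) conditionally on step 1, and bound the expectation of the minimum by the minimum of the expectations. □

### 3.1 Upper bounds

**Theorem 1** *Let $\alpha>0$, $P\in\mathcal P(\alpha)$ and $1\le m\le n/2$. For any library, write $e_n=e(\hat C,\mathbf C(\cdot\mid P_n))$ and*

$$\varepsilon(r)=\frac{\log(2K)}m+\frac{rm}{T}.$$

*Then*

$$E\max\{PL(\hat C),\ e_n^2/2\}\le A\,\varepsilon(1).\tag{2}$$

*Moreover, for all $0<z\le r$,*

$$Pr\Big(\rho_n\le r\ \text{ and }\ \big[PL(\hat C)\ge z\ \text{ or }\ PL(C_{\hat k})\ge14\sqrt{rz}\,\big]\Big)\le\frac{A\,\varepsilon(r)}z.\tag{3}$$

*If $n\ge6$ and $\lambda\le r\le1$, the block size $m(r)=\lceil\log(2K)/\sqrt{r\lambda}\,\rceil$ is at most $n/2$ and gives $\varepsilon(r)\le3\sqrt{r\lambda}$.*

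**Proof.** Fix $a>0$ and let $\psi(x)=\min(x,a)$. Put

$$\Phi_t=\|h_t-f\|^2,\qquad \Psi_t=\min\big\{\Phi_t-\tfrac12e(h_t,\mathbf C(\cdot\mid P_n))^2,\ \rho_n\big\}.$$

For the analysis only, let $V_0\sim P^m$ be an additional independent block. Update $h_t$ once more, using $V_0$ and the library fitted on $\mathcal L_0$. Call the result $h_t^+$, and put $\Phi_t^+=\|h_t^+-f\|^2$. The function $\psi$ is concave, nondecreasing and 1-Lipschitz. Lemma 2 and the conditional Jensen inequality therefore give

$$E\psi(\Phi_t^+)\le E\psi(\Psi_t)+A\log(2K)/m.\tag{4}$$

Next we compare the laws of $h_t^+$ and $h_{t+1}$ for $t<B$. Let $R_t$ be the multiset of the $n-tm$ observations of $\mathcal L$ outside $V_1,\dots,V_t$. Because the procedures depend only on empirical distributions, there is a single map $F_t$ such that

$$\begin{aligned}h_t^+&=F_t(V_0,\dots,V_t;\ \tilde V_1,\dots,\tilde V_t;\ R_t),\\ h_{t+1}&=F_t(V_1,\dots,V_{t+1};\ \tilde V_2,\dots,\tilde V_{t+1};\ R_{t+1}\cup\tilde V_1).\end{aligned}$$

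The last argument is the part common to all $t+1$ training sets. In each line it is independent of the other arguments, and those have the same joint law in both lines.

Since $n-(t+1)m\ge n/2$, Lemma 1 bounds the total variation distance between the two laws by $m/T$. Thus $E\psi(\Phi_{t+1})\le E\psi(\Phi_t^+)+am/T$. Together with (4), this yields

$$E\{\psi(\Phi_t)-\psi(\Psi_t)\}\le E\psi(\Phi_t)-E\psi(\Phi_{t+1})+A\frac{\log(2K)}m+\frac{am}T .$$

Average over $t=0,\dots,B-1$. The differences on the right telescope to at most $a/B\le4am/n\le4am/T$. Hence

$$E\{\psi(\Phi_\tau)-\psi(\Psi_\tau)\}\le A\frac{\log(2K)}m+\frac{5am}T .\tag{5}$$

The variable in braces is nonnegative, and $\Phi_\tau-\Psi_\tau=\max\{PL(\hat C),e_n^2/2\}$. Since $\Phi_\tau\le1$, the choice $a=1$ proves (2).

For (3), take $a=2r$. Suppose $\rho_n\le r$ and $\Phi_\tau-\Psi_\tau\ge z$. If $\Phi_\tau\le2r$, the variable in braces equals $\Phi_\tau-\Psi_\tau$. Otherwise it is at least $2r-\rho_n\ge r$. In both cases it is at least $z$. Markov's inequality gives

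$$Pr\big(\rho_n\le r,\ \max\{PL(\hat C),e_n^2/2\}\ge z\big)\le A\varepsilon(r)/z.$$

It remains to treat the selector. For any $k$ and $l$,

$$\|C_k-f\|^2-\|C_l-f\|^2=\|C_k-\hat C\|^2-\|C_l-\hat C\|^2+2\langle\hat C-f,C_k-C_l\rangle.\tag{6}$$

Take $k=\hat k$, and let $l$ attain $\rho_n$. The right side is at most $2e_n(\|C_{\hat k}-f\|+\sqrt{\rho_n})$. It follows that $\|C_{\hat k}-f\|\le\sqrt{\rho_n}+2e_n$. If $\rho_n\le r$ and $e_n^2<2z$, then

$$PL(C_{\hat k})\le4\sqrt{2rz}+8z<14\sqrt{rz}.$$

This proves (3).

Finally, $\log(2K)/\sqrt{r\lambda}=T\sqrt{\lambda/r}$ lies between $\log2$ and $\sqrt n$. Rounding it up at most doubles it, and gives at most $n/2$ when $n\ge6$. □

### 3.2 Lower bounds

In all lower bounds, the competing method may be randomized and may know $P_X$, $\alpha$ and the complete definition of the library.

**Theorem 2** *Let $\nu$ be uniform on $[0,1]$. Let $n\ge1$, $K\ge2$, $0\le\alpha\le1/2$ and $0<r\le1$, and put $z_*=\min(r,\sqrt{r\lambda})$. There is a distribution $P_X$ on a finite set with the following properties.*

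*(a) There is a library of $K$ procedures with values in $[0,1]$ such that every predictor $\check C$ built from $\mathcal L$ satisfies*

$$\sup_{P\in\mathcal P(\alpha)}E\,PL(\check C)\ge cz_*,\qquad \sup_{P\in\mathcal P(\alpha)}Pr\big(\rho_n\le r,\ PL(\check C)\ge cz_*\big)\ge c .$$

*(b) There is a library of $K$ procedures with $\|C_k\|\le2$ such that every selector $\check k$ satisfies*

$$\sup_{P\in\mathcal P(\alpha)}Pr\big(\rho_n\le r,\ PL(C_{\check k})\ge c\sqrt{rz_*}\big)\ge c .$$

The unknown parameter will consist of $J$ words from linear codes of increasing redundancy. Each informative observation reveals a small random fraction of the bits of every word. Across the typical numbers of informative observations, there is a constant probability that some word is determined up to a list of between $2$ and $K$ possibilities. The library tries each possibility.

**Proof.** *Step 1: the model.* Let $b=\lfloor\log_2K\rfloor$, and let $J_0\ge20$ be an absolute integer fixed in Step 3. Set

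$$J=\max\Big\{J_0,\big\lceil\sqrt{rT/b}\,\big\rceil\Big\},\qquad p=\frac r{100J^2b},\qquad d=\Big\lceil\frac{Jb}2(1-p)^{-(1-\alpha)n}\Big\rceil,$$

$$\kappa=\frac{1-\alpha}4,\qquad \delta=\kappa^2pJb=\frac{\kappa^2r}{100J}.$$

Then $pT\le1/100$. Since $b\ge\log(2K)/3$, we have $J\le J_0+1+\sqrt{3r/\lambda}$, and so $\delta\ge cz_*$.

Let $X$ be a $J\times d$ array of independent Bernoulli($p$) variables. For $j=1,\dots,J$, let $H_j$ be a $jb\times d$ matrix over $\mathbb F_2$, to be chosen later. The parameter is an array $\omega$ whose $j$th row lies in $\ker H_j$. Give it the uniform prior on this set.

Write $x\odot\omega$ for the entrywise product, $x\cdot\omega$ for the sum of its entries modulo 2, and $\chi_\omega(x)=(-1)^{x\cdot\omega}$. Fix an injection $\gamma$ from $\{0,1\}^{J\times d}$ into $(0,\delta]$.

With probability $\alpha$, independently of $X$, the outcome is uniform on $[0,1]$. Otherwise the observation is *informative*, and

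$$Y=\tfrac12+\tfrac14\chi_\omega(X)\pm\gamma(X\odot\omega),$$

with an independent fair sign. This distribution belongs to $\mathcal P(\alpha)$, and its regression function is $f=1/2+\kappa\chi_\omega$.

*Step 2: the posterior.* Informative outcomes lie in a known finite set, so they are almost surely recognized. Such an outcome determines $X\odot\omega$, and its law given $X$ depends on $\omega$ only through this product.

Let $U_j$ be the set of positions in row $j$ at which every informative covariate is zero. These are the unrevealed bits of that row. Define

$$\mathcal Z_j=\{\zeta\in\ker H_j:\zeta\text{ is supported in }U_j\},$$

viewed as a space of arrays that vanish outside row $j$. The posterior of $\omega$ is uniform on a coset $\omega^0+\mathcal Z$, where $\mathcal Z=\bigoplus_j\mathcal Z_j$. Take $\omega^0$ to be the lexicographically first element of the coset. All these objects are functions of $P_n$.

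*Step 3: some row has a short list.* Call row $j$ *critical* if $1\le\dim\mathcal Z_j\le b$ and $\mathcal Z_j$ contains a vector with at least $Jb/8$ nonzero entries. Let $\mathcal E$ be the event that some row is critical and $|U_j|\le Jb$ for all $j$. We claim that the matrices can be chosen so that

$$Pr(\mathcal E)\ge0.15.\tag{7}$$

Draw the $H_j$ independently and uniformly. They are independent of the sets $U_j$. By Chebyshev's inequality, the number $N$ of informative observations satisfies $|N-(1-\alpha)n|\le2T$ with probability at least $3/4$. Condition on such a value of $N$.

The sizes $|U_j|$ are then i.i.d. binomial with mean $d(1-p)^N$. Because $pT\le1/100$, this mean lies in $[0.48Jb,\ 0.6Jb]$. Chernoff's bound gives

$$Pr\big(|U_j|\notin[Jb/4,Jb]\ \big|\ N\big)\le2e^{-cJ}.$$

Choose $J_0$ so that $2Je^{-cJ}\le0.01$ for all $J\ge J_0$.

Suppose $|U_j|$ lies in $[Jb/4,Jb]$ and in $(jb,(j+1)b]$. The columns of $H_j$ indexed by $U_j$ have rank $jb$ with probability at least $1-2^{jb-|U_j|}\ge1/2$. Given this, $\mathcal Z_j$ is a uniformly distributed subspace of $\mathbb F_2^{U_j}$ of dimension $|U_j|-jb\in[1,b]$.

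A random nonzero element of that subspace is uniform on the nonzero vectors of $\mathbb F_2^{U_j}$. It therefore has at least $|U_j|/2$ nonzero entries with probability at least $1/2$. So, for such a set $U_j$, row $j$ is critical with probability at least $1/4$.

The intervals $(jb,(j+1)b]$, $1\le j\le J$, cover $[Jb/4,Jb]$, and the $|U_j|$ have a common law. Consequently

$$\sum_jPr(\text{row }j\text{ is critical}\mid N)\ge\tfrac14Pr\big(|U_1|\in[Jb/4,Jb]\ \big|\ N\big)\ge0.24 .$$

The rows are independent given $N$. Hence $Pr(\mathcal E)\ge\frac34(1-e^{-0.24}-0.01)\ge0.15$, on average over the matrices. Fix matrices for which (7) holds.

*Step 4: geometry of the posterior.* Work on $\mathcal E$. Let $j^*$ be the first critical row, and put $\mathcal Z'=\bigoplus_{j\ne j^*}\mathcal Z_j$. Write $x\perp\mathcal Z$ if $x\cdot\zeta=0$ for all $\zeta\in\mathcal Z$. The posterior mean of $f$ is

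$$\bar f(x)=\tfrac12+\kappa\chi_{\omega^0}(x)I(x\perp\mathcal Z).$$

List the elements of $\mathcal Z_{j^*}$ as $\zeta_1,\dots,\zeta_{K'}$, where $2\le K'\le2^b\le K$. Let $k^*$ be the index for which $\omega\in\omega^0+\zeta_{k^*}+\mathcal Z'$. Its posterior is uniform. Define

$$G=\{x:x\perp\mathcal Z',\ x\not\perp\mathcal Z_{j^*}\},\qquad u_k=\kappa\chi_{\omega^0+\zeta_k}I_G,\qquad \Delta=\kappa^2P_X(G).$$

Then $\|u_k\|^2=\Delta$ and $\sum_ku_k=0$. Moreover,

$$f-\bar f=u_{k^*}+w,\qquad w(x)=\kappa\chi_\omega(x)I(x\not\perp\mathcal Z').\tag{8}$$

The function $w$ vanishes on $G$, and $\|w\|^2\le\kappa^2p\sum_j|U_j|\le r/100$.

Every $x\in G$ has a one in $U_{j^*}$, so $P_X(G)\le pJb$. Conversely, fix a vector of $\mathcal Z_{j^*}$ with at least $Jb/8$ nonzero entries. If $x$ has exactly one nonzero entry among all the unrevealed positions, and that entry lies in the support of this vector, then $x\in G$. Thus $P_X(G)\ge(Jb/8)\,p\,(1-p)^{J^2b}\ge pJb/9$. In summary,

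$$\delta/9\le\Delta\le\delta.\tag{9}$$

Now group the values of $x$ into classes $Q$ according to the linear functional $\zeta\mapsto x\cdot\zeta$ on $\mathcal Z$. A nonzero functional is nonzero on some $\mathcal Z_j$, so its class has probability at most $p|U_j|\le pJb$. Distinct characters of $\mathcal Z$ are orthonormal. Summing over the classes of nonzero functionals and using Cauchy–Schwarz, we get, for every $g\in L_2(P_X)$,

$$\mathrm{VAR}(\langle g,f\rangle\mid\mathcal L)=\kappa^2\sum_{Q}\Big(\int_Qg\chi_{\omega^0}\,dP_X\Big)^2\le\delta\|g\|^2.\tag{10}$$

*Step 5: proof of (a).* On $\mathcal E$, let $C_k=\bar f+u_k$, repeating candidates if $K'<K$. Off $\mathcal E$, let every candidate equal the posterior mean $\bar f$. On datasets that the model cannot produce, let every candidate equal $1/2$. All values lie in $[1/4,3/4]$.

On $\mathcal E$ we have $\rho_n\le\|w\|^2\le r$. Write $\check C=\bar f+g$, conditioning on any randomization. By (8),

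$$PL(\check C)\ge\Delta+\|g\|^2-2\langle g,f-\bar f\rangle.\tag{11}$$

The posterior mean of the right side is at least $\Delta$. Off $\mathcal E$, the posterior mean of $PL(\check C)$ is nonnegative. With (7) and (9), this proves the bound in expectation.

The right side of (11) is below $\Delta/2$ only if

$$\langle g,f-\bar f\rangle>\|g\|^2/2+\Delta/4\ge\|g\|\sqrt{\Delta/2}.$$

This is impossible for $g=0$. Otherwise, by (10) and Cantelli's inequality, its posterior probability is at most $\delta/(\delta+\Delta/2)\le18/19$. Averaged over the prior, the event $\{\rho_n\le r,\ PL(\check C)\ge\delta/18\}$ thus has probability at least $0.15/19$. The same bound holds for some fixed $\omega$.

*Step 6: proof of (b).* On $\mathcal E$, use instead $C_k=\bar f+\Lambda u_k$, with $\Lambda=\frac12\sqrt{r/\Delta}\ge1$. Then $\|C_k\|\le2$, and by (8),

$$\|C_k-f\|^2=\|w\|^2+(\Lambda^2+1)\Delta-2\Lambda\langle u_k,u_{k^*}\rangle .$$

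Therefore $\rho_n\le\|w\|^2+(\Lambda-1)^2\Delta\le r$, and

$$PL(C_{\check k})\ge2\Lambda\big(\Delta-\langle u_{\check k},u_{k^*}\rangle\big).$$

The inner product has posterior mean zero and is at least $-\Delta$. By Markov's inequality, it is below $\Delta/2$ with posterior probability at least $1/3$. In that case $PL(C_{\check k})\ge\Lambda\Delta=\frac12\sqrt{r\Delta}$. Apply (7) and (9) again. □

The case $\alpha=0$ shows that the noise condition cannot simply be dropped: the minimax predictive loss is then bounded away from zero at every $n$. For $\alpha>0$, the two theorems locate the threshold for asymptotic optimality.

**Corollary 1** *Let $\nu$ be uniform on $[0,1]$, $0<\alpha\le1/2$, $K=K(n)\ge2$ and $0<r_n\le1$. There is a selector $\check k$ such that*

$$\sup Pr\big(\rho_n\le r_n,\ PL(C_{\check k})\ge\epsilon r_n\big)\to0\quad\text{for every }\epsilon>0$$

*if and only if $r_n\sqrt n/\log(2K(n))\to\infty$. The supremum is over $P_X$, libraries and $P\in\mathcal P(\alpha)$.*

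*Suppose that this growth condition holds and that $\rho_n/r_n$ and $r_n/\rho_n$ are bounded in probability. Then the selector $\hat k$ with block size $m(r_n)$ satisfies*

$$\frac{\tilde\theta_n(\hat k)-\theta_{opt}}{\min_k\tilde\theta_n(k)-\theta_{opt}}\xrightarrow{P}1 .$$

**Proof.** Suppose $r_n/\lambda\to\infty$, and take $m=m(r_n)$. For fixed $M\ge1$ and $\epsilon\le1$, apply (3) with $r=Mr_n$ and $z=\epsilon^2r_n/(196M)$. This gives

$$Pr\big(\rho_n\le Mr_n,\ PL(C_{\hat k})\ge\epsilon r_n\big)\le AM^2\epsilon^{-2}\sqrt{\lambda/r_n}\to0,$$

which proves both sufficiency and the ratio statement.

Conversely, suppose $r_n\le M\lambda$ along a subsequence, with $M\ge1$. Then $z_*\ge r_n/\sqrt M$, and Theorem 2(a) applies to any selected predictor. □

### 3.3 Binary outcomes

The model in Theorem 2 stores information in the fine structure of $Y$. Even without that device, the conditional oracle cannot be matched at the root-$n$ rate.

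**Theorem 3** *For every $n$, there are a distribution $P_X$ and two $[0,1]$-valued procedures such that every predictor $\check C$ satisfies $\sup_PE\,PL(\check C)\ge cn^{-1/3}$. The supremum is over distributions with marginal $P_X$, binary outcome and $1/4\le f\le3/4$.*

**Proof.** Let $J=\lceil n^{1/3}\rceil$, $s=n/J$ and $R=\lceil A_0\sqrt s\,\rceil$, where $A_0$ is a large absolute constant. Put $\iota=\frac34\log_23-1$ and $d=\lceil\iota s\rceil+R$. Let $X=(j,x)$ be uniform on $\{1,\dots,J\}\times\mathbb F_2^d$, and set

$$f(j,x)=\tfrac12+\tfrac14(-1)^{x\cdot\omega_j}.$$

Independently for each cell $j$, draw $t_j$ uniformly from $\{0,\dots,2R\}$, a uniform $t_j\times d$ matrix $H_j$, and $\omega_j$ uniformly from $\ker H_j$. The matrices are known. With $\eta=1/64$, call a cell *undecided* if the largest posterior probability of a value of $\omega_j$ lies in $[\eta,1-\eta]$.

*One cell.* Condition on a cell count $n_j$ with $|n_j-s|\le2\sqrt s$. Let $\xi_i=1$ if outcome $i$ takes its more likely value, and $\xi_i=-1$ otherwise. The posterior probability of $\omega_j+\zeta$ is proportional to

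$$W_\zeta\,I(H_j\zeta=0),\qquad W_\zeta=\prod_i\big(1+\tfrac12\xi_i(-1)^{x_i\cdot\zeta}\big).$$

This expression does not involve $\omega_j$. We may therefore study its maximum in the following experiment. Draw $\omega_j$ uniformly from $\mathbb F_2^d$, observe the data, and then reveal independent uniformly chosen parities of $\omega_j$ one at a time. Let $\pi_t$ be the posterior after $t$ parities. Then $\max\pi_t$ has the law of the largest posterior probability given $t_j=t$.

The two endpoints follow from standard channel coding arguments (see Polyanskiy et al., 2010). The variable $\log_2W_0$ has mean $\iota n_j$ and variance at most $n_j$. So $|\log_2W_0-\iota s|\le R/2$, except with a probability that tends to zero as $A_0$ grows.

At $t=0$, $E\max\pi_0$ is the probability that the posterior mode is correct. A change of measure to fair-coin outcomes bounds it by $Pr(W_0>v)+v2^{-d}$ for any $v>0$. Take $v=2^{\iota s+R/2}$.

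At $t=2R$, we use $EW_\zeta=1$ for $\zeta\ne0$. The total weight of the surviving nonzero $\zeta$ then has mean at most $2^{d-2R}\le2^{\iota s+1-R}$. By Markov's inequality, for $A_0$ large enough,

$$Pr(\max\pi_0<\eta)\ge\tfrac34,\qquad Pr(\max\pi_{2R}>1-\eta)\ge\tfrac34.\tag{12}$$

We next bound the probability of jumping over $[\eta,1-\eta]$. Put $\Sigma_t=\sum_y\pi_t(y)^2$. The next parity splits $\mathbb F_2^d$ into two sides. The $\pi_t$-mass $M_y$ of the side containing $y$ has conditional mean $(1+\pi_t(y))/2$. By Jensen's inequality,

$$E(\Sigma_{t+1}\mid\pi_t)=\sum_{y:\pi_t(y)>0}\pi_t(y)^2E(M_y^{-1}\mid\pi_t)\ge\sum_y\frac{2\pi_t(y)^2}{1+\pi_t(y)}.$$

The last sum is always at least $\Sigma_t$, and is at least $3\Sigma_t/2$ when $\max\pi_t<\eta$. Since $\Sigma_t\le1$, it follows that $\sum_tE\{\Sigma_tI(\max\pi_t<\eta)\}\le2$.

A jump from below $\eta$ to above $1-\eta$ requires the revealed side to have mass at most $2\eta$. The difference between the two side masses has second moment $\Sigma_t$, so such a side exists with probability at most $4\Sigma_t$. It is then the revealed side with probability at most $2\eta$. The total probability of a jump is thus at most $16\eta=1/4$.

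With (12), the path visits $[\eta,1-\eta]$ with probability at least $1/4$. Hence the cell is undecided with probability at least $1/(8R+4)$.

*All cells.* By Chebyshev's and Markov's inequalities, with probability at least $1/2$ at least half of the counts satisfy $|n_j-s|\le2\sqrt s$. The cells are independent given the counts, and $R\le(A_0+1)J$. So some cell is undecided with probability at least $c$. Fix matrices for which this remains true.

Let $j$ be the first undecided cell, $\hat\omega$ its posterior mode, and $\pi$ the posterior probability of that mode. Let $g(j,x)=\sqrt J(-1)^{x\cdot\hat\omega}$, with $g=0$ on the other cells. Then

$$\|g\|=1,\qquad \langle g,f-\tfrac12\rangle=\frac{I(\omega_j=\hat\omega)}{4\sqrt J}.\tag{13}$$

Let $C_1$ and $C_2$ be the posterior means of $f$ given $\omega_j=\hat\omega$ and given $\omega_j\ne\hat\omega$. If no cell is undecided, let both equal the posterior mean.

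The oracle does at least as well as the candidate whose condition is true. By the law of total variance, the posterior mean of $PL(\check C)$ is always nonnegative. When there is an undecided cell, it is at least

$$\pi(1-\pi)\|C_1-C_2\|^2\ge\pi(1-\pi)\langle g,C_1-C_2\rangle^2\ge\frac{\eta(1-\eta)}{16J}.\qquad\square$$

## 4 Results for predictor performance assessment

The predictor $\hat C$ can also stand in for $f$ when risks are estimated. Use the block size $m(1)$, and define

$$\hat\theta_n(k)=\frac1n\sum_{i=1}^nY_i^2-2\langle\hat C,C_k\rangle+\|C_k\|^2 .$$

For two candidates, we also consider the standardized risk difference

$$D_n=\frac{\tilde\theta_n(1)-\tilde\theta_n(2)}{\|C_1-C_2\|},$$

with $0/0=0$. Let $\hat D_n$ be the same expression with $\hat\theta_n$ in place of $\tilde\theta_n$. For bounded candidates, an independent validation set of size $u$ would estimate $D_n$ at rate $u^{-1/2}$.

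**Theorem 4** *Let $n\ge6$ and $\alpha n\ge2$.*

*(a) Let $P\in\mathcal P(\alpha)$. For a single procedure with $\|C\|\le1$, and for any pair of procedures, respectively,*

$$E(\hat\theta_n-\tilde\theta_n)^2\le A(\alpha n)^{-1/4},\qquad E(\hat D_n-D_n)^2\le A(\alpha n)^{-1/4}.$$

*(b) Let $\nu$ be uniform on $[0,1]$ and $\alpha\le1/2$. There are a distribution $P_X$ and a procedure with $\|C\|\le1$ for which every estimator of $\tilde\theta_n$ has mean squared error at least $c(\alpha n)^{-1/4}$ at some $P\in\mathcal P(\alpha)$. The same holds for $D_n$, with a pair of $[0,1]$-valued procedures.*

*(c) For binary outcomes with $1/4\le f\le3/4$, the first statement of (b) holds with the lower bound $cn^{-1/3}$.*

**Proof.** (a) We have

$$\hat\theta_n-\tilde\theta_n=\Big(\frac1n\sum_iY_i^2-EY^2\Big)+2\langle f-\hat C,C\rangle .$$

The first term has variance at most $1/n$, and the second is at most $2e_n$ in absolute value. Likewise, (6) gives $|\hat D_n-D_n|\le2e_n$. For $K\le2$ we have $\lambda\le1$, so Theorem 1 gives $Ee_n^2\le A\sqrt\lambda$.

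(b) Use the model of Theorem 2 with $K=2$ and $r=1$, so that $\delta\ge c(\alpha n)^{-1/4}$. On $\mathcal E$ we have $u_2=-u_1$. For the library of Step 5, $D_n=\pm2\sqrt\Delta$, each sign having posterior probability $1/2$. With (7) and (9), this proves the second statement.

For the first, let $C=\frac12+u_1/(2\sqrt\Delta)$ on $\mathcal E$, and $C=\frac12$ otherwise. Then $\|C\|\le1$. In this model,

$$EY^2=c_\alpha+\langle1,f\rangle+\varrho,$$

where $c_\alpha$ depends only on $\alpha$ and $0\le\varrho\le\delta^2$. Hence, on $\mathcal E$,

$$\tilde\theta_n=c_\alpha+\|C\|^2-\frac{\langle u_1,\bar f\rangle}{\sqrt\Delta}-\frac{\langle u_1,u_{k^*}\rangle}{\sqrt\Delta}+\varrho .$$

The first three terms are functions of the data. The fourth is $\pm\sqrt\Delta$ with equal posterior probabilities, and $\delta^2\le\sqrt\Delta$. Every estimator therefore errs by at least $\sqrt\Delta/2$ with posterior probability at least $1/2$. Apply (7) and (9).

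(c) Use the model of Theorem 3. Let $C=(1+g)/2$ if there is an undecided cell, and $C=1/2$ otherwise. Since $Y^2=Y$, in the first case $\tilde\theta_n=\|C\|^2-\langle g,f\rangle$. By (13), its posterior variance is at least $\eta(1-\eta)/(16J)$. □

## 5 Summary and discussion

Under squared error loss, noisy bounded outcomes and a known covariate distribution, the full-sample conditional oracle is an attainable benchmark for every library. No analogue of condition (13) of Dudoit and van der Laan (2003) is needed when the oracle excess risk has an order larger than $\log(2K)/\sqrt n$. For continuous outcomes, no method achieves this uniformly at or below that threshold. In the same model, the conditional risk of a procedure bounded in $L_2$ has minimax estimation rate $n^{-1/8}$.

The procedure treats the library as a black box and fits each candidate at most $n/(2m)$ times. The optimal block size depends on $r$ and $\alpha$. By (3), however, the fixed choice $m=\lceil\sqrt n/\log n\rceil$ raises the threshold only by a factor $\log n$ for fixed $\alpha$. If only $\hat C$ is wanted, one may set $h^*=h$ in the update. The bounds on $PL(\hat C)$ then hold by the same proof, and $n/2$ unlabeled covariates can replace knowledge of $P_X$.

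Three questions are not settled here.

1. The sharp lower bounds use conditional distributions with atoms whose positions carry a great deal of information. For binary outcomes with $1/4\le f\le3/4$ and two candidates, we show only that the minimax predictive loss lies between the orders $n^{-1/3}$ and $n^{-1/4}$.
2. The sharp lower bounds for selectors, and for $\tilde\theta_n$ itself, use candidates bounded in $L_2$. Uniformly bounded candidates might allow faster rates for these two tasks. They do not for $PL(\hat C)$, for $D_n$, or for the threshold in Corollary 1.
3. The argument relies on the Hilbert space structure of squared error loss. We do not determine the rates for other loss functions.
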